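# Estimating the Cost of $\ell_p$ Regression with Fewer Labels than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active regression algorithms find a near minimizer of $\|Ax-b\|_p$, for a known $A\in\mathbb R^{n\times d}$, from a few entries of $b$. We ask how many entries are needed to learn only the optimal *cost*, up to a fixed additive error $\epsilon$, when the labels are bounded. Finding a solution takes $\Omega(d)$ labels, while for least squares the cost is known to take $\tilde\Theta(\sqrt d)$. We treat every other $p$.

For every $p\ge1$, the cost can be estimated from $o(d)$ non-adaptive queries, with no assumption on $A$. For $p\neq2$ the saving is extremely small: for every $k$ there is a constant $\epsilon>0$ at which even adaptive algorithms need $d/\log^{(k)}d$ queries, where $\log^{(k)}$ is the $k$ times iterated logarithm. For $0<p<1$ there is no saving, and the complexity is $\Theta(d)$.

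## 1 Introduction

In active regression the design matrix $A$ is known, and each entry of the target vector $b$ must be paid for. Musco, Musco, Woodruff and Yasuda [MMWY22] showed that, at fixed accuracy, $\tilde\Theta(d^{\max(1,p/2)})$ entries are necessary and sufficient to find a near minimizer of $\|Ax-b\|_p$.

Their algorithm does not report how good the fit is. Its sample preserves the objective only up to an unknown additive constant, and their sharpest bound in the failure probability assumes that an overestimate of the optimum is supplied. Yet the optimum is what one would like to know first, since it says whether the model is worth fitting. We study the problem of estimating it.

**Problem 1.1.** Given $A\in\mathbb R^{n\times d}$ and query access to $b\in[-1,1]^n$, output a number that is, with probability at least $2/3$, within $\epsilon$ of
$$V_p(A,b)=\min_{x\in\mathbb R^d}\frac1n\sum_{i=1}^n\big|[Ax-b](i)\big|^p .$$

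Let $Q_p(d,\epsilon)$ be the least number of possibly adaptive queries that suffices for all $n$, $A$ and $b$.

Some bound on the labels is necessary, since otherwise one hidden entry can determine $V_p$. Even with bounded labels, *finding* an $\epsilon$-optimal $x$ takes $\Omega(d)$ queries for small $\epsilon$: take $A=I$ and random signs. The question is whether the cost can be learned from too few labels to learn a solution.

### 1.1 Prior Work

**Euclidean Norm.** For $p=2$ the cost is a quadratic form in $b$. The estimators of Dicker [Dic14] and of Kong and Valiant [KV18] use $O(\sqrt d)$ labels. The Forrelation lower bound of Aaronson and Ambainis [AA15] nearly matches this (see Section 2.3). Kong and Valiant work with random samples, and they name other losses as an open direction.

**Other Norms.** For $p\ne2$ and arbitrary $A$, the only approach we know of is to solve the problem [CD21, PPP21, MMWY22, WY23] and evaluate the solution. This cannot go below $\Omega(d)$.

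Problem 1.1 is tolerant $L_p$ testing [BRY14] of a subspace. Related testing questions for classifiers appear in [BBBY12, BH18]. The nearly linear lower bounds of [KV18, BFH21] use the fact that the distribution of the features is unknown, so they do not apply to a known design. In Gaussian noise, nonsmooth functionals such as the $\ell_1$ norm can be estimated logarithmically better than the signal itself [LNS99, CL11]. Our results show that this effect can be nested any constant number of times inside $\ell_p$ regression.

### 1.2 Our Contributions

For every convex $\ell_p$ loss, estimating the cost is strictly easier than solving.

**Theorem 1.2 (Main Upper Bound).** Let $1\le p<\infty$. For all $\epsilon,\rho>0$ there is $d_0$ such that $Q_p(d,\epsilon)\le\rho d$ for all $d\ge d_0$. The queries are non-adaptive.

Outside least squares, no bound such as $d/\log d$ or $d/\log\log\log d$ holds at all constant accuracies.

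**Theorem 1.3 (Main Lower Bound).** Let $1\le p<\infty$ with $p\ne2$. For every $k$ there is $\epsilon>0$ such that $Q_p(d,\epsilon)\ge d/\log^{(k)}d$ for all large $d$.

The saving disappears together with convexity.

**Theorem 1.4.** Let $0<p<1$. For every small enough fixed $\epsilon>0$, $Q_p(d,\epsilon)=\Theta(d)$.

| Loss | Prior work | Our upper bound | Our lower bound |
|---|---|---|---|
| $0<p<1$ | $\tilde O(d)$, by solving | $O(d)$ | $\Omega(d)$ |
| $1\le p<2$ | $\tilde O(d)$, by solving | $o(d)$ | $d/\log^{(k)}d$ |
| $p=2$ | $\tilde\Theta(\sqrt d)$ | – | – |
| $p>2$ | $\tilde O(d^{p/2})$, by solving | $o(d)$ | $d/\log^{(k)}d$ |

*Table 1: Labels for Problem 1.1 at small constant $\epsilon$. Here $k\to\infty$ as $\epsilon\to0$.*

Remark 5.8 gives consequences for the Huber and Tukey losses.

### 1.3 Technical Approach

**Gradient Descent in Noise.** With $\rho d$ labels we cannot compute the iterates of gradient descent. We can, however, sample from the law of a slightly perturbed iterate plus very large Gaussian noise. Linear steps preserve this form, and Lemma 3.5 shows that nonlinear steps can be made to preserve it exactly. Averaging the coordinates at the end removes the noise. This estimates the cost of any ridge-regularized problem, with failure probability small enough for a union bound over $e^{\gamma d}$ problems.

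**Removing the Ridge.** The true minimizer may have a huge Euclidean norm. We can cover the possible minimizers by $e^{\gamma d}$ Euclidean balls of bounded radius. But the radius grows as $\gamma$ shrinks, and the affordable $\gamma$ shrinks as the radius grows. We break this circle with a greedy method that weakens the ridge after each step. For $p>2$ we apply it to the dual problem.

**Lower Bound.** We hide a vector in the high-frequency part of a distribution, and then rotate. Reading a $1/B$ fraction of the result is no more useful than reading an $e^{-\Omega(\sqrt B)}$ fraction of the original. For $p\ne2$, the $\ell_p$ mean of three numbers is a nonlinear function of them, and this lets a regression problem undo the encoding. Each layer of encoding contributes one logarithm.

### 1.4 Conclusions and Future Directions

Least squares is the only $\ell_p$ loss whose cost is polynomially easier than its solution, and the convex losses are exactly those with any saving. Two questions remain.

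- Our $o(d)$ bound decays very slowly. We do not know whether $d/\log^{(k)}d$ labels suffice for some $k=k(\epsilon)$.
- We count only queries, and our algorithm searches exponentially large nets. We do not know a polynomial time version.

## 2 Preliminaries

The exponent $p$ is fixed, and $C$ denotes constants depending only on $p$. Norms $\|u\|_r=(\mathbb E|u|^r)^{1/r}$ refer to a probability measure on the coordinates, uniform unless stated otherwise. The corresponding unit ball is $\mathcal B_r$, and $r'$ is the conjugate exponent.

We write $|x|$ for the ordinary Euclidean norm and $[t]_M$ for $t$ clipped to $[-M,M]$. The density of $N(0,\sigma^2)$ is $\varphi_\sigma$, and $g$ is a standard Gaussian.

Fix an even Schwartz probability density $f$ whose Fourier transform is supported in $[-1,1]$. For example, normalize the square of the inverse transform of a smooth even bump on $[-\frac12,\frac12]$.

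### 2.1 Change of Density

We use a regularized form of the Lewis weights [Lew78]. We assume $A\ne0$, since otherwise averaging a few labels solves the problem.

**Lemma 2.1.** There is a probability measure $\mu$ on $[n]$, with all $\mu_i\ge\frac1{2n}$, such that the following holds. After row $i$ of $A$ is multiplied by $(n\mu_i)^{-1/p}$, the column span has the form $E=\{i\mapsto\langle a_i,x\rangle\}$, where $\mathbb E_\mu a_ia_i^\top=I$ and $|a_i|^2\le2d$.

*Proof.* Let $r=\operatorname{rank}A$, and let $\tau_i(\mu)$ be the leverage scores of $\operatorname{diag}(\mu)^{1/2-1/p}A$. The map $\mu\mapsto\frac12(\tau(\mu)/r+1/n)$ is a continuous self-map of $\{\mu:\mu_i\ge\frac1{2n},\ \sum\mu_i=1\}$. By Brouwer's theorem it has a fixed point. Take an orthonormal basis for the column span of the corresponding matrix, and let $a_i$ be its $i$th row divided by $\sqrt{\mu_i}$. Then $|a_i|^2=\tau_i/\mu_i\le2r$. ∎

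Rescale $b$ in the same way. For $p\ge1$ we then have $\|b\|_\infty\le2$ and $V_p=\min_{y\in E}\|y-b\|_p^p$, with norms taken under $\mu$. Sections 2.2, 3 and 4 use this form. Let $P$ be the orthogonal projection of $L_2(\mu)$ onto $E$, so that $Pv(i)=\langle a_i,\mathbb E_\mu av\rangle$.

### 2.2 Entropy Bounds

For $r\ge2$ we have $\mathbb E\|\langle a,g\rangle\|_r\le\sqrt{2rd}$. The dual Sudakov and Sudakov inequalities [LT91, Section 3.3] therefore give the following.

**Fact 2.2.** Let $r\ge2$ and $t>0$.

1. $E\cap\mathcal B_2$ is covered by at most $\exp(Crd/t^2)$ translates of $t\mathcal B_r$.
2. $P(\mathcal B_{r'})$ is covered by at most $\exp(Crd/t^2)$ translates of $t\mathcal B_2$.

### 2.3 Least Squares

We recall the known case. Choose a basis with $\mathbb E a_ia_i^\top=I$ under the uniform measure. Then $V_2=\|b\|_2^2-|x|^2$, where $x=\mathbb E a_ib_i$. The inner product of two independent $m$-sample estimates of $x$ has mean $|x|^2$ and variance at most $2/m+d/m^2$. Hence $Q_2=O(\sqrt d/\epsilon+1/\epsilon^2)$.

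Conversely, let $A$ stack $I$ on top of a normalized Hadamard matrix $W$, and let $b=(u,v)$ consist of signs. Then $1-2V_2=\langle Wu,v\rangle/d$. Estimating this to small constant error takes $\Omega(\sqrt d/\log d)$ queries [AA15].

## 3 Estimating the Output of an Iteration

Fix $\Pi\in\{P,I-P\}$.

**Definition 3.1.** Let $H\ge1$. An *$H$-program* consists of an integer $T\le H$, a number $\kappa\in[0,1]$, and known functions $\phi_i(t,\beta)$ and $\psi_i(t,\beta)$ for $i\in[n]$. These functions are bounded by $H$ and are $H$-Lipschitz in $t$. Write $\phi(w)$ for the vector $(\phi_i(w(i),b_i))_i$, and likewise for $\psi$. The program's *value* is $\mathbb E_\mu\psi(w_T)$, where
$$w_0=0,\qquad w_{k+1}=\kappa w_k+\Pi\phi(w_k).$$

**Theorem 3.2.** For all $H,\rho,\delta$ there are $\gamma>0$ and $d_0$ such that the following holds for $d\ge d_0$. Given at most $e^{\gamma d}$ $H$-programs, one can estimate all their values to within $\delta$, with probability $1-\delta$, from $\rho d$ labels. The choice of labels does not depend on the programs or on $b$.

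### 3.1 Reducing to $O(d)$ Rows

Draw $i_1,\dots,i_m$ independently from $\mu$, where $m=Dd$ for a large constant $D$. No labels are read yet. The sample covariance need not be bounded, so we discard a few rows using a barrier argument in the style of [BSS12, SV13].

**Lemma 3.3.** One can choose $S\subseteq[m]$ with $\frac1m\sum_{j\in S}a_{i_j}a_{i_j}^\top\preceq3I$ and $\mathbb E(m-|S|)\le2d$.

*Proof.* Let $\Sigma_0=0$ and $R_j=((m+2j)I-\Sigma_{j-1})^{-1}$, and write $a=a_{i_j}$. If $a^\top R_ja\le\frac12$, keep $j$ and set $\Sigma_j=\Sigma_{j-1}+aa^\top$. Otherwise set $\Sigma_j=\Sigma_{j-1}$. In both cases $\Sigma_j\prec(m+2j)I$.

Let $\Phi_j=\operatorname{tr}((m+2j)I-\Sigma_j)^{-1}$. The Sherman–Morrison formula gives $\Phi_j\le\operatorname{tr}R_j+2a^\top R_j^2a$. Since $\frac1x+\frac2{x^2}\le\frac1{x-2}$ for $x>2$,
$$\mathbb E[\Phi_j\mid\text{past}]\le\operatorname{tr}R_j+2\operatorname{tr}R_j^2\le\Phi_{j-1}.$$
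By Markov's inequality, $\Pr[j\notin S]\le2\,\mathbb E\operatorname{tr}R_j\le2\Phi_0\le2d/m$. ∎

Put $\tilde a_j=a_{i_j}\mathbf 1[j\in S]$ and $\tilde Pv(j)=\langle\tilde a_j,\frac1m\sum_l\tilde a_lv(l)\rangle$. The *sampled program* runs on $[m]$ with the uniform measure. It uses $\tilde P$ in place of $P$, and the functions and label of row $i_j$ at coordinate $j$. Its operator $\tilde\Pi$ has norm at most 3.

**Lemma 3.4.** For all $H,\delta$ there are $D$ and an event $\mathcal G$ of probability at least $1-\delta$ with the following property. For each $H$-program, the probability that $\mathcal G$ holds and sampling changes the value by more than $\delta$ is at most $(H+2)e^{-d/2}$.

*Proof.* Let $M=D^{1/4}$, and let $\mathcal G$ be the event $m-|S|\le m/M^2$. It fails with probability at most $2/\sqrt D$.

Fix $v$ with $\|v\|_\infty\le H$. Let $Z$ be the supremum, over $|z|\le1$, of the absolute difference between the sample mean and the $\mu$-mean of $[\langle a,z\rangle]_M\,v$. Symmetrization and contraction [LT91] give $\mathbb EZ\le4H\sqrt{d/m}$. One sample changes $Z$ by at most $2MH/m$. By McDiarmid's inequality, $Z\le5H/M$ except with probability $e^{-d/2}$.

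Since $|t-[t]_M|\le t^2/M$, undoing the clipping costs at most $H/M$ under $\mu$ and $3H/M$ on $S$. On $\mathcal G$, the discarded rows contribute at most $H/M$ to the clipped mean. Thus
$$\Big|\frac1m\sum_j\tilde a_jv(i_j)-\mathbb E_\mu av\Big|\le10H/M.$$

Apply this to $v=\phi(w_k)$ for each $k<T$. Let $\tilde w_k$ be the sampled iterates, and let $e_k^2=\frac1m\sum_{j\in S}(\tilde w_k(j)-w_k(i_j))^2$. Then $e_0=0$ and
$$e_{k+1}\le(1+4H)e_k+18H/M.$$
By Hoeffding's inequality, the sample mean of $\psi(w_T)$ is within $H/M$ of its mean, except with probability $2e^{-d/2}$. The two values therefore differ by at most $He_T+2H/M^2+H/M$, which is below $\delta$ for large $D$. ∎

### 3.2 Applying a Nonlinearity in Gaussian Noise

The next lemma uses a deconvolution kernel [SC90]. Signed kernels and rejection kernels have been used for approximate reductions between statistical models [BBH18, LBP24]. We need an exact reduction, and we obtain one by allowing rare large errors in the hidden value.

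**Lemma 3.5.** For all $H,\sigma,\delta>0$ and $\rho_0\in(0,1)$ there are $s\ge H$ and a randomized procedure with the following property. Let $\phi:\mathbb R\to[-H,H]$ be $H$-Lipschitz, and let $t\in\mathbb R$ be unknown. The procedure receives $y\sim N(t,\sigma^2)$, and consults $\phi$ only if a coin of bias $\rho_0$ lands heads. Its output has exactly the law of $v+sg$, where $v$ is independent of $g$, has subgaussian norm $O(s)$, and satisfies $\mathbb E(v-\phi(t))^2\le\delta^2$.

*Proof.* Let $\bar f$ be a rescaling of $f$ with variance at most $\delta^2/(2H^2)$. Its Fourier transform has compact support, so there is a real Schwartz function $\chi$ with $\chi*\varphi_\sigma=\bar f$. In particular $\int\chi=1$. Put $\Gamma=\rho_0^{-1}\int|\chi|$ and $\eta=s^{-3}$.

On tails, sample from $h_\circ=(1-\eta)\varphi_s+\eta\varphi_{\sqrt2s}$. On heads, sample from
$$h_y(z)=h_\circ(z)+\frac{1-\eta}{\rho_0}\int\chi(r)\big[\varphi_s(z-\phi(y+r))-\varphi_s(z)\big]\,dr .$$
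This function integrates to 1. We check that it is nonnegative for large $s$.

- If $|z|\le s^{3/2}$, the bracket has absolute value $O(Hs^{-1/2})\varphi_s(z)\le\varphi_s(z)/\Gamma$.
- If $|z|>s^{3/2}$, the second term has absolute value at most $\Gamma\varphi_s(|z|-H)\le\sqrt2\,\Gamma e^{-s/8}\varphi_{\sqrt2s}(z)\le\eta\varphi_{\sqrt2s}(z)$.

Averaging over $y$ and the coin, the output has density
$$(1-\eta)\int\bar f(r)\,\varphi_s(z-\phi(t+r))\,dr+\eta\,\varphi_{\sqrt2s}(z).$$
This is the law of $v+sg$, where $v=\phi(t+r)$ for $r\sim\bar f$ with probability $1-\eta$, and $v\sim N(0,s^2)$ otherwise. Finally, $\mathbb E(v-\phi(t))^2\le\delta^2/2+\eta(s^2+H^2)\le\delta^2$ for large $s$. ∎

### 3.3 Proof of Theorem 3.2

Choose $D$ by Lemma 3.4, condition on the sample, and fix a sampled program. Define a random process by
$$\bar w_0=0,\qquad \bar w_{k+1}=\kappa\bar w_k+\tilde\Pi\bar v_k .$$
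Given $\bar w_k$, the coordinates of $\bar v_k$ are independent. Coordinate $j$ is the variable $v$ of Lemma 3.5 for $t=\bar w_k(j)$, the function $\phi_{i_j}(\cdot,b_{i_j})$, accuracy $\delta_1$, and noise level $\sqrt2\sigma_k$. The constants $\sigma_k$ are defined below. At step $T$ we use $\psi$ in place of $\phi$.

We claim that the algorithm can sample $Y_k$ from the law of $\bar w_k+\sigma_kg$. Start with $\sigma_0=1$. Given $Y_k$, form $Y^\pm=Y_k\pm\sigma_kg'$ with a fresh Gaussian $g'$. These are two observations of $\bar w_k$ with independent noise of level $\sqrt2\sigma_k$.

Apply Lemma 3.5 to each coordinate of $Y^-$, reading $b_{i_j}$ only on heads, and call the result $Z_k$. Jointly, $Y^+$ and $Z_k$ are distributed as $\bar w_k$ and $\bar v_k$ with independent Gaussian noise of levels $\sqrt2\sigma_k$ and $s_k$. So $\kappa Y^++\tilde\Pi Z_k$ is distributed as $\bar w_{k+1}$ plus independent Gaussian noise. This noise has a known covariance, at most $\sigma_{k+1}^2I$ for $\sigma_{k+1}^2=2\sigma_k^2+9s_k^2$. Adding the missing noise gives $Y_{k+1}$.

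The algorithm outputs the average coordinate of $Z_T$. This is distributed as the average of $\bar v_T$ plus $N(0,s_T^2/m)$. By Bernstein's inequality, each $\bar v_k$ is within $2\delta_1$ of $\phi(\bar w_k)$ in $\|\cdot\|_2$, except with probability $e^{-cm}$, and likewise for $\psi$. Here $c>0$ is independent of $d$. Each step magnifies errors by at most $1+3H$. For small enough $\delta_1$, the output is therefore within $\delta$ of the sampled value, except with probability $e^{-\Omega(d)}$.

Use the same sample and the same coins for all programs, and take a union bound with $\gamma$ small enough. Choose $\rho_0$ so that $(H+1)m\rho_0\le\delta\rho d$. More than $\rho d$ coins land heads with probability at most $\delta$, and in that case we abort. Rescaling $\delta$ finishes the proof. ∎

## 4 Upper Bound for $\ell_p$ Regression

By Section 2.3 we may assume $p\ne2$. We write the problem as
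$$F^*=\min_{u\in\mathcal E}\mathbb E_\mu\,\ell_0(u,b),$$
where $\ell_0$ is a convex loss of growth $q\in[1,2)$.

- **Primal case, $1\le p<2$.** Take $q=p$, $\mathcal E=E$ and $\ell_0(t,\beta)=|t-\beta|^p$. Then $F^*=V_p$.
- **Dual case, $p>2$.** Take $q=p'$, $\mathcal E=E^\perp$ and $\ell_0(t,\beta)=|t|^q/q-t\beta$. Then $F^*=-V_p/p$. The minimizer is $\operatorname{sgn}(b-y)|b-y|^{p-1}$, where $y\in E$ is the best fit to $b$.

Let $\Pi$ be the projection onto $\mathcal E$. Let $\mathcal X$ be the set of all minimizers as $b$ ranges over $[-2,2]^n$. The algorithm knows $\mathcal X$. A best fit has $\|y\|_p\le4$, so $\mathcal X\subseteq R\mathcal B_q$ for a constant $R$.

Fix $\epsilon\in(0,1)$. Let $\ell(t,\beta)$ be the average of $\ell_0(\cdot,\beta)$ over $[t-\epsilon,t+\epsilon]$. Using $|t+z|^q+|t-z|^q\le2|t|^q+2|z|^q$, we get $0\le\ell-\ell_0\le\epsilon$. Moreover, $\ell'$ is $(C/\epsilon)$-Lipschitz, $|\ell'(t)|\le C(1+|t|^{q-1})$, and
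$$\ell(t+z)+\ell(t-z)-2\ell(t)\le\min\{2|z|^q,\ Cz^2/\epsilon\}.\tag{1}$$
Define
$$F(u)=\mathbb E_\mu\ell(u,b),\qquad F_\nu(v)=\min_{w\in\mathcal E}\ F(v+w)+\frac\nu2\|w\|_2^2 .$$
The function $F_\nu$ is convex. It is at most $F$ everywhere, and at least $F^*$ on $\mathcal E$.

### 4.1 Ridge Problems Are Programs

**Lemma 4.1.** For all $\nu,\delta>0$ there is $H$ such that, for each $v\in R\mathcal B_q$, some $H$-program has value within $\delta$ of $F_\nu(v)-\mathbb E_\mu\ell(v,0)$ for every $b$.

*Proof.* The minimizer $w^*$ satisfies $\nu w^*=-\Pi\ell'(v+w^*)$ and $\|w^*\|_2\le\|\ell'(v)\|_2/\nu\le C/\nu$. So the target equals $\mathbb E_\mu\Psi(w^*)$, where
$$\Psi_i(t,\beta)=\ell(v_i+t,\beta)-\ell(v_i,0)-\tfrac12t\,\ell'(v_i+t,\beta).$$

Let $\psi_i(t,\beta)=\mathbf 1[|v_i|\le M]\,\Psi_i([t]_M,\beta)$, which is bounded and Lipschitz. The vectors $\psi(w^*)$ and $\Psi(w^*)$ agree outside a set whose measure tends to 0 as $M\to\infty$. Both are dominated by
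$$C|w^*|(1+|v|+|w^*|)^{q-1}+|\ell(v,b)-\ell(v,0)|.$$
This is bounded in $L_r$ for a fixed $r>1$. For the first term, use Hölder's inequality and $\frac12+\frac1{q'}<1$. The second term is at most $C(1+|v|)^{q-1}$ in the primal case. It is at most $2|v|$ in the dual case, where $q>1$. So we can fix $M$ with $\mathbb E_\mu|\psi(w^*)-\Psi(w^*)|\le\delta/2$.

It remains to approximate $w^*$ in $L_2$. Let $\theta=1/(\nu+C/\epsilon)$, and consider the map
$$w\mapsto(1-\theta\nu)w-\theta\,\Pi[\ell'(v+w)]_{M'} .$$
This is a gradient step on $\mathcal E$ for a $\nu$-strongly convex, $\theta^{-1}$-smooth function. It therefore contracts by the factor $1-\theta\nu$. Since $\ell'(v+w^*)$ is bounded in $L_{q'}$ and $q'>2$, the distance by which the map moves $w^*$ tends to 0 uniformly as $M'\to\infty$. A bounded number of iterations from 0 thus comes as close to $w^*$ as we need. ∎

The term $\mathbb E_\mu\ell(v,0)$ is known. So Theorem 3.2 estimates $F_\nu$ at exponentially many known points at once.

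### 4.2 Covering the Minimizers

**Lemma 4.2.** For every $\gamma>0$ there is $\Lambda$ such that $\mathcal X$ can be partitioned into at most $e^{\gamma d}$ cells with the following property. Any $u,u'$ in one cell satisfy $u-u'=w+e$, where $w\in\mathcal E$, $\|w\|_2\le\Lambda$ and $\|e\|_q\le\epsilon$. In the primal case one can take $e=0$.

*Proof.* **Primal case.** We use the interpolation argument of [BLM89]. Here $\mathcal X\subseteq4\mathcal B_1$. By Fact 2.2(1), a subset of $L_2$-diameter $2\Lambda$ splits into $\exp(Cd/\Lambda)$ parts of $L_4$-diameter $(\Lambda/2)^{3/2}$. Since $\|z\|_2\le\|z\|_1^{1/3}\|z\|_4^{2/3}$, each part has $L_2$-diameter at most $\Lambda$. Apply this at the scales $\dots,4\Lambda,2\Lambda,\Lambda$, starting above the diameter of $\mathcal X$. This gives at most $\exp(2Cd/\Lambda)$ cells.

**Dual case.** For each $u\in\mathcal X$, fix $b$ and $y\in E\cap4\mathcal B_p$ with $u=\operatorname{sgn}(b-y)|b-y|^{p-1}$. By Fact 2.2(1), there are $e^{\gamma d/2}$ classes within which $\|y-y'\|_{2p}\le\Lambda_0(\gamma)$. Within a class,
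$$|u-u'|\le(p-1)(|y-y'|+4)(|y|+|y'|+2)^{p-2}.$$
Hölder's inequality gives $\|u-u'\|_r\le C(\Lambda_0+4)$, where $\frac1r=\frac1{2p}+\frac{p-2}p<\frac1q$.

Fix $u_0$ in the class, and write $u-u_0=l+h$ with $l=[u-u_0]_{\Lambda/2}$. Because $r>q$, for any $\eta>0$ we have $\|h\|_q\le\eta$ once $\Lambda$ is large. Take $\eta\le\epsilon/4$ so small that, by Fact 2.2(2), $P(\eta\mathcal B_q)$ splits into $e^{\gamma d/2}$ parts of $L_2$-diameter $\epsilon/2$. Refine the class according to the part containing $Ph$.

In a resulting cell, $u-u'=\Pi(l-l')+\Pi(h-h')$. The first term has $L_2$ norm at most $\Lambda$. The second has $L_q$ norm at most $2\eta+\epsilon/2\le\epsilon$. ∎

### 4.3 Removing the Ridge

Call a nonempty set $\mathcal Y\subseteq\mathcal X$ *$\alpha$-flat* if, for all $b$, all $v$ and all $z\in2\operatorname{conv}(\mathcal Y-\mathcal Y)$,
$$F(v+\alpha z)+F(v-\alpha z)-2F(v)\le\alpha\epsilon.\tag{2}$$
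On flat sets we run a variant of the greedy methods of [FW56, Jon92].

Given $\alpha\in(0,1)$, $\rho$ and $\delta$, let $T=\lceil\alpha^{-1}\log(1/\epsilon)\rceil$ and $\nu_0=1$. For $t=0,\dots,T$, choose the following in order.

- Choose $\gamma_t>0$ so that $F_{\nu_t}$ can be estimated to within $\alpha\epsilon$ at $e^{2\gamma_td}$ points of $R\mathcal B_q$, using $\rho d/(T+1)$ labels, with failure probability $\delta/(T+1)$.
- Let $\Lambda_t$ be given by Lemma 4.2 for $\gamma_t$.
- Set $1/\nu_{t+1}=1/\nu_t+\Lambda_t^2/\epsilon$.

None of these numbers depends on $A$, $b$ or $d$.

> **Algorithm 1: Greedy cost estimation**
>
> **input:** An $\alpha$-flat set $\mathcal Y$.
> **output:** An estimate of the cost.
>
> 1. Pick any $v_0\in\mathcal Y$.
> 2. For $t=0,\dots,T-1$:
>    - Let $\mathcal N_t$ contain one point of $\mathcal Y$ from each cell, for $\gamma_t$, that meets $\mathcal Y$.
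>    - With fresh queries, estimate $F_{\nu_t}((1-\alpha)v_t+\alpha c)$ for all $c\in\mathcal N_t$.
>    - Set $v_{t+1}=(1-\alpha)v_t+\alpha\hat c$, where $\hat c$ has the least estimate.
> 3. Return a fresh estimate of $F_{\nu_T}(v_T)$.

**Lemma 4.3.** Let $\gamma(\alpha)=\min_t\gamma_t$. For large $d$, Algorithm 1 can be run on $e^{\gamma(\alpha)d}$ $\alpha$-flat sets at once, with $\rho d$ non-adaptive queries in total. With probability $1-\delta$, the output for each $\mathcal Y$ lies in $[F^*-\epsilon,\ \inf_{\mathcal Y}F+C\epsilon]$.

*Proof.* Round $t$ involves at most $e^{2\gamma_td}$ points over all the runs, and the labels read do not depend on these points. So all estimates are accurate with probability $1-\delta$. The lower bound then holds because $v_T\in\mathcal E$.

For the upper bound, fix $u\in\mathcal Y$ and write $F_t=F_{\nu_t}$. The function $F_t$ satisfies (2), as one sees by using the optimal $w$ for $v$ at both points $v\pm\alpha z$. Let $\xi$ be a subgradient of $F_t$ at $v_t$. Then, for all $z\in2\operatorname{conv}(\mathcal Y-\mathcal Y)$,
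$$0\le F_t(v_t+\alpha z)-F_t(v_t)-\alpha\langle\xi,z\rangle\le\alpha\epsilon .\tag{3}$$

Let $c\in\mathcal N_t$ lie in the cell of $u$. Since $v_t\in\operatorname{conv}\mathcal Y$, (3) and the choice of $\hat c$ give $\langle\xi,\hat c-c\rangle\le3\epsilon$. Now apply (3) to $z=(\hat c-c)+(u-v_t)$:
$$F_t\big(v_{t+1}+\alpha(u-c)\big)\le F_t(v_t)+\alpha\langle\xi,u-v_t\rangle+4\alpha\epsilon\le(1-\alpha)F_t(v_t)+\alpha F(u)+4\alpha\epsilon .$$

Write $u-c=w+e$ as in Lemma 4.2. The convex function $F_t$ is bounded in absolute value by $C$ on $10R\mathcal B_q$, so it is $C$-Lipschitz on $5R\mathcal B_q$. Dropping $e$ therefore costs at most $C\alpha\epsilon$. The inequality $\frac{\|x+y\|^2}{s+s'}\le\frac{\|x\|^2}s+\frac{\|y\|^2}{s'}$ gives
$$F_{t+1}(v_{t+1})\le F_t(v_{t+1}+\alpha w)+\frac{\epsilon}{2\Lambda_t^2}\|\alpha w\|_2^2 .$$
Altogether,
$$F_{t+1}(v_{t+1})-F(u)\le(1-\alpha)\big(F_t(v_t)-F(u)\big)+C\alpha\epsilon .$$
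The initial gap is at most $C$, so the gap after $T$ steps is at most $C\epsilon$. ∎

### 4.4 Proof of Theorem 1.2

Note that $\inf_{\mathcal X}F\le F^*+\epsilon$. It suffices to estimate $F^*$ to within $C\epsilon$.

**The case $p>1$.** Here $q>1$. By (1), the whole set $\mathcal X$ is $\alpha$-flat once $2\alpha^{q-1}(4R)^q\le\epsilon$. Apply Lemma 4.3.

**The case $p=1$.** We cover $\mathcal X$ by flat sets, using a finite version of the splitting argument of Kadec and Pełczyński [KP62]. Let $\eta=\epsilon/48$ and $J=\lceil4/\eta\rceil$. We use Lemma 4.3 with budget $\rho/J$ and failure probability $1/(3J)$.

Start with $K_1=1$. Given $K_j$, put $\alpha_j=\epsilon^2/(128CK_j^2)$, where $C\ge1$ is the constant in (1). Take the partition of Lemma 4.2 for $\gamma(\alpha_j)$, and let $\Delta_j$ be its bound on the $L_2$-diameter. Put $K_{j+1}=\max\{2K_j,8\Delta_j^2/\eta^2\}$. Since $\mathcal X\subseteq4\mathcal B_1$, the sets
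$$\mathcal X_j=\big\{u\in\mathcal X:\ \mathbb E_\mu|u|\,\mathbf 1[K_j<|u|\le K_{j+1}]\le\eta\big\},\qquad j\le J,$$
cover $\mathcal X$.

Let $\mathcal Y$ be the intersection of $\mathcal X_j$ with a cell of the $j$th partition, and let $u,u'\in\mathcal Y$. The set where $\max(|u|,|u'|)>K_{j+1}$ has measure at most $8/K_{j+1}$. By Cauchy–Schwarz, the integral of $|u-u'|$ over it is at most $\eta$. Hence $\mathbb E_\mu(|u-u'|-2K_j)_+\le3\eta$. By convexity, every $z\in2\operatorname{conv}(\mathcal Y-\mathcal Y)$ has $\mathbb E_\mu(|z|-4K_j)_+\le6\eta$.

Use the quadratic bound in (1) where $|z|\le8K_j$, and the linear bound elsewhere. The left side of (2) is then at most
$$64CK_j^2\alpha_j^2/\epsilon+24\alpha_j\eta=\alpha_j\epsilon .$$
So $\mathcal Y$ is $\alpha_j$-flat. Apply Lemma 4.3 once for each $j$, and return the least output. ∎

## 5 Lower Bounds

In Sections 5.1 to 5.3, $p\ge1$ and $p\ne2$.

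### 5.1 An Encoding That Hides Its Input

For $\beta\in[-1,1]$, let $f_\beta(t)=f(t)(1+\beta\cos2t)$. These are even probability densities whose Fourier transforms agree on $[-1,1]$. We have
$$f_\beta*\varphi_\sigma=f*\varphi_\sigma+\beta\omega_\sigma,\qquad\text{where }\omega_\sigma=(f(t)\cos2t)*\varphi_\sigma .$$

**Definition 5.1.** Let $z\in[-1,1]^M$, let $R,K$ be positive integers, and let $O$ be an orthogonal matrix of order $MR$. Draw $y_{i,l}\sim f_{z_i}$ independently for $i\le M$ and $l\le R$. Set
$$\operatorname{Enc}(z)=[O(y+g)]_K/K\in[-1,1]^{MR}.$$

A pair of distributions is *$(m,\Delta)$-hard* if the acceptance probabilities of every $m$-query algorithm on the two differ by at most $\Delta$.

**Lemma 5.2.** Let $\mathcal D_\pm$ on $[-1,1]^N$ be $(m,\Delta)$-hard, and let $B$ exceed an absolute constant. For all $R,K$ there is $O$ such that encoding the concatenation of $B$ independent samples from $\mathcal D_\pm$ gives an $(NR,\Delta')$-hard pair, where
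$$\Delta'=B\Big(\Delta+2\Pr\big[\mathrm{Bin}(NR,e^{-\sqrt B/4})>m\big]\Big).$$

*Proof.* **Choice of $O$.** Let $\sigma^2=\sqrt B$. For a Haar random $O$ and fixed unit vectors, $\Pr[|x^\top Ox'|>s]\le2e^{-BNRs^2/2}$. Take a union bound over the $B$ column blocks $U$, the at most $(eB)^{NR}$ sets $S$ of $NR$ rows, and two $\frac14$-nets of size $9^{NR}$. This gives an $O$ with
$$\|O_{S,U}\|_{\rm op}^2\le C\log B/B<\sigma^{-2}\qquad\text{for all }S,U.$$

**Reduction to one block.** By a hybrid argument, which loses the factor $B$, we may assume that only the block $U$ is unknown. Reveal $y$ outside $U$, and do not clip the answers. A query to a new row $j$ then amounts to observing $\langle o_j,y_U\rangle+N(0,1)$, where $o_j$ is that row restricted to $U$.

**Removing adaptivity.** We simulate these answers from the single observation $y_U+\sigma g$. We maintain a vector $W$ whose law, given $y_U$ and the past answers, is $N(Jy_U,J)$. Initially $J=\sigma^{-2}I$. Given a query $o$, answer
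$$\zeta=o^\top J^{-1}W+\sqrt{1-o^\top J^{-1}o}\;g',$$
and replace $(W,J)$ by $(W-o\zeta,\ J-oo^\top)$. The choice of $O$ keeps $J$ positive definite. We have $\zeta\sim N(\langle o,y_U\rangle,1)$ and $\operatorname{Cov}(W,\zeta)=o$. So the new $W$ is independent of $\zeta$ and has the required law.

**Simulating the observation.** The transform $\hat\omega_\sigma$ is supported on $1\le|\xi|\le3$. Therefore
$$\int|\omega_\sigma|\le C\Big(\int|\hat\omega_\sigma|^2+|\hat\omega_\sigma'|^2\Big)^{1/2}\le C\sigma^2e^{-\sigma^2/2}\le e^{-\sqrt B/4}.$$
Every density $f_\beta*\varphi_\sigma$ dominates the nonnegative function $f*\varphi_\sigma-|\omega_\sigma|$. So each of the $NR$ coordinates of $y_U+\sigma g$ can be sampled while querying $z$ only with probability $\int|\omega_\sigma|$. Abort if more than $m$ queries are needed. ∎

### 5.2 Decoding by Regression

**Lemma 5.3.** There are $a>0$ and $a'\in\mathbb R$ such that
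$$h(r,s)=|ar+a'-s|^p+|s-1|^p+|s+1|^p$$
has the following property. It has a unique minimizer $s=\phi(r)$, which is continuous with $|\phi(r)|\le C(1+|r|)$. For $y\sim f_\beta$, we have $\mathbb E\phi(y+g)=c_0+c_1\beta$ with $c_1\ne0$.

*Proof.* Let $\phi_0$ be the minimizer for $a=1$ and $a'=0$. It is unique, by strict convexity if $p>1$ and as a median if $p=1$. It is continuous and odd, with $|\phi_0(r)|\le1+|r|$.

If $\phi_0$ were a polynomial, it would therefore equal $cr$. This is false for $p=1$. For $p>1$ and small $r$, the value $s=cr$ would solve
$$\operatorname{sgn}(r-s)|r-s|^{p-1}=(1+s)^{p-1}-(1-s)^{p-1}.$$
This excludes $c\in\{0,1\}$, and comparing orders as $r\to0$ then forces $p=2$. So $\phi_0$ is not a polynomial.

Now $c_1=\int\phi_0(at+a')\omega_1(t)\,dt$. If this vanished for all $a,a'$, then $\hat\phi_0(\xi)\hat\omega_1(a\xi)=0$ as a tempered distribution for every $a>0$. Since $\hat\omega_1(\pm2)\ne0$, the transform $\hat\phi_0$ would be supported at the origin. Then $\phi_0$ would be a polynomial. ∎

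Adding a small Euclidean term makes this minimizer stable in $L_2$. In the next lemma, $\mathbb E$ is the average over coordinates.

**Lemma 5.4.** Let $h,\phi$ be as in Lemma 5.3, or let $h=|r-s|^p$ and $\phi(r)=r$. For all $C_1,\delta>0$ there is $\kappa\in(0,1)$ such that the following holds in every dimension. If $\|t\|_{4p}\le C_1$, $\|r-t\|_2\le\kappa^2$, and
$$\mathbb Eh(r,s)+\kappa\|s\|_2^p\le\mathbb Eh(t,\phi(t))+\kappa\|\phi(t)\|_2^p+\kappa^2,$$
then $\|s-\phi(t)\|_2\le\delta$.

*Proof.* The function $h^*(r)=\min_sh(r,s)$ is convex with slopes $O(1+|r|^{p-1})$. Hence $\mathbb Eh^*(r)\ge\mathbb Eh^*(t)-O(\kappa^2)$. It follows that
$$\mathbb E[h(r,s)-h^*(r)]=O(\kappa),\qquad\|s\|_2^p\le\|\phi(t)\|_2^p+O(\kappa).$$

Let $\kappa\to0$. The vectors $r,s,t$ are bounded in $L_2$, and the continuous function $h-h^*\ge0$ vanishes only on the graph of $\phi$. So $e=s-\phi(t)$ tends to 0 in measure, uniformly over all admissible vectors. Being bounded in $L_2$, it tends to 0 in $L_{4/3}$. As $\phi(t)$ is bounded in $L_4$,
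$$\|e\|_2^2=\|s\|_2^2-\|\phi(t)\|_2^2-2\,\mathbb E[e\,\phi(t)]\le o(1).\qquad∎$$

**Definition 5.5.** A *$\Gamma$-cost function* on $\mathbb R^M$ is a function
$$G(u)=\min_{x\in\mathbb R^{d'}}\|\mathcal Uu+\mathcal Ax-c\|_{L_p}^p .$$
Here $\mathcal U$ and $\mathcal A$ are linear maps into some $L_p$ space, $d'\le\Gamma M$, $\|c\|_{L_p}\le\Gamma$, and $\|\mathcal Uu\|_{L_p}\le\Gamma\|u\|_2$.

For such a function, $G^{1/p}$ is $\Gamma$-Lipschitz in $\|\cdot\|_2$ and $G(0)\le\Gamma^p$. Objectives can be added by taking direct sums of $L_p$ spaces. They may include terms $\|\cdot\|_2^p$, since Gaussian variables embed Euclidean space isometrically in $L_p$.

**Lemma 5.6.** For all $\Gamma,\delta$ there are $R,K,\Gamma'$ and $\lambda>0$ with the following property. For every $\Gamma$-cost function $G$ on $\mathbb R^M$ and every $O$, there are $\Gamma'$-cost functions $G_0,G_1$ on $\mathbb R^{MR}$ such that, for every $z\in[-1,1]^M$ and $b=\operatorname{Enc}(z)$,
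$$\Pr\Big[\Big|\frac{G_1(b)-G_0(b)}\lambda-G(z)\Big|\le\delta\Big]\ge1-\delta .$$

*Proof.* Let $t=y+g$, and define $\operatorname{Avg}(s)_i=\big(\frac1R\sum_ls_{i,l}-c_0\big)/c_1$. The coordinates of $t$ are independent and centered, with bounded moments. So the coordinates of $Ot$ have bounded fourth moments. By Markov's inequality, there is $C_1=C_1(\delta)$ such that, with probability $1-\delta$,
$$\|t\|_{4p}\le C_1,\qquad\|KO^\top b-t\|_2\le C_1/K,\qquad\|\operatorname{Avg}(\phi(t))-z\|_2\le C_1/\sqrt R .$$

As in penalty methods for bilevel optimization, set
$$\mathcal J(r,s)=\Lambda\|r-KO^\top b\|_2^p+\mathbb Eh(r,s)+\kappa\|s\|_2^p,$$
$$G_0(b)=\min_{r,s}\mathcal J(r,s),\qquad G_1(b)=\min_{r,s}\big[\mathcal J(r,s)+\lambda G(\operatorname{Avg}(s))\big].$$
Both are cost functions. If $(r_0,s_0)$ and $(r_1,s_1)$ attain these minima, then
$$G(\operatorname{Avg}(s_1))\le\frac{G_1(b)-G_0(b)}\lambda\le G(\operatorname{Avg}(s_0)).\tag{4}$$

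Take $\kappa$ from Lemma 5.4 for an accuracy $\delta_1$. Let $\mathcal J^\circ=\mathbb Eh(t,\phi(t))+\kappa\|\phi(t)\|_2^p$. Both $\mathcal J^\circ$ and $G(\operatorname{Avg}(\phi(t)))$ are bounded by some $C_2=C_2(\Gamma,\delta)$. Choose the remaining parameters in this order:

- $\lambda=\kappa^2/(2C_2)$;
- $\Lambda=(C_2+1)(2/\kappa^2)^p$;
- $K$ so large that $C_1/K$ and $\Lambda(C_1/K)^p$ are at most $\kappa^2/2$.

Comparison with the point $(t,\phi(t))$ gives $\mathcal J(r_i,s_i)\le\mathcal J^\circ+\kappa^2$ for $i=0,1$. Hence $\|r_i-t\|_2\le\kappa^2$, and Lemma 5.4 gives $\|s_i-\phi(t)\|_2\le\delta_1$. So $\operatorname{Avg}(s_i)$ is within $\delta_1/|c_1|+C_1/\sqrt R$ of $z$. Take $\delta_1$ small and $R$ large, and use (4). ∎

**Lemma 5.7.** For all $\Gamma,\delta$ there are $\epsilon>0$ and $\Gamma'$ such that the following holds for $d\ge\Gamma'M$. Any $\Gamma$-cost function can be estimated at $b\in[-1,1]^M$ to within $\delta$, with probability $1-\delta$, using $\Gamma'Q_p(d,\epsilon)$ queries to $b$.

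*Proof.* Repeat the argument for (4) with $\mathcal J(s)=\|b-s\|_p^p+\kappa\|s\|_2^p$ and no averaging, using the second case of Lemma 5.4 with $r=t=b$. This reduces the task to estimating, to constant accuracy, two quantities of the form
$$\min_x\ \frac1M\sum_{i\le M}|x_i-b_i|^p+\|\mathcal Ax-c\|_{L_p}^p .$$
Here $x$ has $O(M)$ coordinates and $\|c\|_{L_p}=O(1)$.

We turn each into an instance of Problem 1.1. Approximate by simple functions on the finite-dimensional span of $c$ and the range of $\mathcal A$. Up to an arbitrarily small relative error, the last term becomes $\sum_{l\le n'}|\langle a_l,x\rangle-c_l|^p$, with $\sum|c_l|^p=O(1)$.

Now multiply the objective by $n'M$, by repeating each of the first $M$ rows $n'$ times and scaling the others. Replace a row whose label $c'$ exceeds 1 in absolute value by $j=\lceil|c'|^p\rceil$ copies, each scaled by $j^{-1/p}$. All labels now lie in $[-1,1]$, and there are $n=\Theta(n'M)$ rows. So $V_p$ is a known constant-order multiple of the desired quantity.

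Pad with zero columns. Each label query costs at most one query to $b$, and taking medians boosts the success probability. ∎

### 5.3 Proof of Theorem 1.3

**Decoding.** Let $z^{(0)}=\pm\mathbf 1$, and let $z^{(j)}=\operatorname{Enc}(z^{(j-1)})$ with parameters $R_j,K_j,O_j$, for $j\le k$. The cost function $\|z^{(0)}+\mathbf 1\|_2^p\in\{0,2^p\}$ determines the sign.

Apply Lemma 5.6 for $j=1,\dots,k$, each time with $\delta$ small in terms of $k$ and the coefficients obtained so far. This fixes constants $R_j$ and $K_j$, independent of the dimension and of the $O_j$. It also gives a combination of $2^k$ cost functions of $z^{(k)}$, with constant coefficients, that determines the sign with probability $0.9$.

By Lemma 5.7 there are then constants $\epsilon$ and $\Gamma$ with the following property. If $z^{(k)}$ has length at most $d/\Gamma$, the sign can be found with probability $0.8$ from $\Gamma Q_p(d,\epsilon)$ queries.

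**Hiding.** Put
$$B_j=\lceil(\log^{(j)}d)^3\rceil,\qquad N_0=\Big\lfloor\frac d{\Gamma\prod_jB_jR_j}\Big\rfloor,\qquad N_j=N_{j-1}B_jR_j .$$
The pair $\pm\mathbf 1\in\mathbb R^{N_0}$ is $(0,0)$-hard. Apply Lemma 5.2 with $B_1,\dots,B_k$ in turn. The final pair is $z^{(k)}$ as above, with block diagonal matrices $O_j$ and length $N_k\le d/\Gamma$. The $j$th pair is $(m_j,\Delta_j)$-hard, where $m_j=N_j/B_j\ge N_0=d^{1-o(1)}$.

For large $d$ we have $\Delta_1\le2N_1e^{-(\log d)^{3/2}/4}\le1/d$. For $j\ge2$ we have $\log B_{j-1}=o(\sqrt{B_j})$. So the binomial variable in Lemma 5.2 has mean at most $m_{j-1}/6$, and
$$\Delta_j\le B_j\big(\Delta_{j-1}+2^{1-m_{j-1}}\big).$$
Thus $\Delta_k=o(1)$, and therefore
$$\Gamma Q_p(d,\epsilon)>m_k=\Omega\big(d/(\log^{(k)}d)^3\big).$$
Using $k+1$ layers gives the theorem. ∎

### 5.4 Proof of Theorem 1.4

**Lower bound.** We use the sparse parity systems of Bogdanov, Obata and Trevisan [BOT02]. Choose $8N$ linear forms over $\mathbb F_2$, each the sum of three independent uniformly random variables out of $N$. A set of $r$ forms that sums to zero involves at most $3r/2$ variables. The expected number of such sets is at most
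$$\binom{8N}r\binom N{\lfloor3r/2\rfloor}\Big(\frac{3r}{2N}\Big)^{3r}\le\big(C\sqrt{r/N}\big)^r .$$
So, for some constant $\delta>0$, we can fix forms any $\delta N$ of which are linearly independent.

For a form $e=(i,j,l)$, create a variable $s_e$ and nine rows, with total cost
$$|x_i+x_j+x_l-2s_e-b_e|^p+\sum_{v\in(x_i,x_j,x_l,s_e)}\big(|v|^p+|v-1|^p\big),\qquad b_e\in\{0,1\}.$$
There are $9N$ variables. Since $p<1$, we have $|v|^p+|v-1|^p\ge1$, with equality only at 0 and 1.

If $b$ lists the values of the forms at a uniformly random Boolean assignment, then $V_p=4/9$.

Now let $b$ be uniform. By Hoeffding's inequality, every Boolean assignment violates at least a quarter of the equations, except with probability $2^Ne^{-N}$. Round a real solution to the nearest Boolean one. For each violated equation, either one of its four variables moves by at least $1/10$, or its first row has residual at least $1/2$. Hence $V_p\ge4/9+c_p$ for some $c_p>0$.

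In both cases any $\delta N$ of the labels $b_e$ are independent and uniform. So $\delta N$ adaptive queries cannot distinguish the cases.

**Upper bound.** Let $a_i$ be the rows of $A$. The average of $|\langle a_i,x\rangle|^p$ is known. So it suffices to estimate, uniformly in $x$, the average of
$$|\langle a_i,x\rangle-b_i|^p-|\langle a_i,x\rangle|^p\in[-1,1].$$
As a function of $\langle a_i,x\rangle$, this is continuous and monotone on each of three intervals. Comparing it with a threshold on each of $m$ rows is therefore decided by $3m$ hyperplanes in $\mathbb R^d$. It follows that the class has pseudo-dimension $O(d)$. For such a class, $m$ uniform samples give expected uniform error $O(\sqrt{d/m})$ [VW96, Theorems 2.6.7 and 2.14.1]. ∎

**Remark 5.8 (Huber and Tukey Losses).** For $p=1$, Section 4 uses only that each row has a nonnegative, convex, 1-Lipschitz loss of its residual that vanishes at 0, and that the minimizers lie in $4\mathcal B_1$. These properties hold for the Huber loss of any width $\tau\le1$, also after the change of density. So Theorem 1.2 holds for it. The Huber loss is within $\tau/2$ of $|t|$, so Theorem 1.3 holds for it when $\tau$ is small in terms of $k$.

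For the Tukey loss of a fixed width at most $1/2$, the answer is $\Theta(d)$. The lower bound of Section 5.4 applies because the two penalty rows are again minimized exactly at 0 and 1. The upper bound applies directly to this bounded loss.
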